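# Uniform projection designs with polynomially many factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the minimum of the uniform projection criterion $\Phi_{\rm SD}$, up to a factor $1+\varepsilon$, for Latin hypercube designs whose number of factors is at most a small power of the run size. Fix exponential weights and let $n=s^p$, where either $s$ is a power of two, or $s$ is an odd prime power and $p$ is a power of two. We construct designs with up to $n^c$ factors whose criterion is at most $1+\varepsilon$ times the best value attainable with two factors. The exponent $c>0$ depends on $\varepsilon$, $s$ and the weights, and is very small. For $s=2^e$ and $0\le t\le p-2$, we also show that the largest number of factors in a digital design whose two-factor projections are all $(t,p,2)$-nets is $\{\Theta(p/(t+1))\}^{e(t+1)}$. Under constant weights, the first result cannot hold with $c>1/2$ and has no analogue for three-factor projections.

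## 1 Introduction

A computer experiment often has many inputs, of which only a few turn out to matter. Its design should therefore be uniform in low-dimensional projections. Sun, Wang and Xu (2019) formalized this by averaging the squared centered $L_2$-discrepancy over all pairs of factors. Liu and Wang (2026) studied the corresponding average $\Phi_{\rm SD}$ for the stratified $L_2$-discrepancy of Tian and Xu (2025).

In both papers, optimality is certified by a lower bound that is attained when the runs are equidistant. Such bounds are suited to designs with about as many factors as runs, or more. For Latin hypercubes with constant weights, the bound of Liu and Wang is negative when the ratio of the number $m$ of factors to the run size $n$ is small. A basic question thus remains: how much uniformity must a pair of factors give up because the other factors are present?

The same question arises in quasi-Monte Carlo integration, where a pair of coordinates is judged by its $t$-value. The classical digital constructions (Faure, 1982; Niederreiter, 1992; see also Ahmed et al., 2025) guarantee $t=O(\log m)$ for all pairs. This gives the optimal discrepancy only up to a power of $m$. Joe and Kuo (2008) improved the pairs of Sobol' sequences by computer search. Paulin et al. (2021) obtained $t=0$ for consecutive pairs, and Bonneel et al. (2025) obtained $t=1$ for selected pairs. We know of no earlier construction whose average over all pairs has the optimal order with a constant independent of $m$.

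In this paper we show that polynomially many factors can be accommodated with almost no loss. For exponential weights and the run sizes described in the abstract, there are Latin hypercubes with $n^c$ factors whose $\Phi_{\rm SD}$ is within a factor $1+\varepsilon$ of the two-factor optimum. For $n=2^p$ and $m\le n^c$, it follows that the minimum of the original criterion of Sun, Wang and Xu has order $n^{-2}\log n$. For digital designs whose base is a power of two, we also find the order of the largest number of factors allowed by a bound on the $t$-value of every pair. The constructions are explicit, but their constants make them of theoretical interest only.

Several ingredients are known. The link between two-dimensional nets and leading principal minors appears in Hofer and Suzuki (2019). Norm forms are a standard source of induced matchings in finite geometry; see Hunter et al. (2026). Our upper bound on the number of factors is a rank argument in the manner of Blokhuis and Moorhouse (1995). The use of determinants and reusable auxiliary coordinates to carry out multiplications follows ideas of Valiant (1979) and Ben-Or and Cleve (1992). The main new tool is Proposition 1, which turns a partial design into a complete one at linear cost.

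Section 2 fixes notation, Section 3 states the main results, and Section 4 gives the constructions. Section 5 treats the centered discrepancy and the limits of the results, and Section 6 lists open questions. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

Throughout, $s$ is a prime power and $n=s^p$. A Latin hypercube design (LHD) is an $n\times m$ array whose columns are permutations of $0,\dots,n-1$. Level $\ell$ is placed at $(2\ell+1)/(2n)$.

For a design with $g$ factors and $\mathbf u\in\{0,\dots,p\}^g$, put $|\mathbf u|=\sum u_i$. Let $n_\gamma$ be the number of runs in cell $\gamma$ of the $s^{u_1}\times\cdots\times s^{u_g}$ grid. With exponential weights $\omega(i)=\theta^i$, $0<\theta\le1$, the squared stratified $L_2$-discrepancy is

$$
{\rm SD}^2=\sum_{\mathbf u}\Big(\frac\theta s\Big)^{|\mathbf u|}\sum_\gamma\Big(\frac{n_\gamma}{n}-s^{-|\mathbf u|}\Big)^2 .\tag{1}
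$$

Constant weights correspond to $\theta=1$. We write $\Phi_{\rm SD}(D)$ and $\Phi_{\rm SD,3}(D)$ for the averages of (1) over the two-factor and three-factor projections of $D$.

### 2.2 Nets and digital designs

A grid is *balanced* if all its cells contain equally many runs. A pair of factors is a $(t,p,2)$-net if every $s^u\times s^v$ grid with $u+v\le p-t$ is balanced. Its *$t$-value* is the least such $t\ge0$. Define

$$
\Lambda=\sum_{\substack{0\le u,v\le p\\ u+v>p}}\Big(\frac\theta s\Big)^{u+v}\big(s^{-p}-s^{-u-v}\big).
$$

**Lemma 1.** *A two-factor LHD with $t$-value $t$ satisfies $\Lambda\le{\rm SD}^2\le 8(s^2/\theta)^t\Lambda$. The lower bound is attained if and only if $t=0$.*

Reversing the digits of one column gives a second column with $t=0$. Hence $\Lambda$ is the two-factor optimum.

A *digital* LHD assigns to each factor $x$ a basis $v_{x,1},\dots,v_{x,p}$ of ${\rm GF}(s)^p$. The runs are the linear forms $\varphi$ on this space. In run $\varphi$, factor $x$ has base-$s$ digits $\varphi(v_{x,1}),\dots,\varphi(v_{x,p})$, the most significant first. Let $V_{x,u}$ be the span of the first $u$ basis vectors. For factors $x$ and $y$, the runs are spread equally over $|V_{x,u}+V_{y,v}|$ cells of the $s^u\times s^v$ grid. Therefore

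$$
\sum_\gamma\Big(\frac{n_\gamma}{n}-s^{-u-v}\Big)^2=s^{-u-v}\big(|V_{x,u}\cap V_{y,v}|-1\big).\tag{2}
$$

In particular, the $t$-value is at most $t$ exactly when $V_{x,u}\cap V_{y,v}=\{0\}$ for all $u+v\le p-t$.

## 3 The minimum of the uniform projection criterion

Call $n=s^p$ *admissible* if $s$ is a power of two, or if $s$ is odd and $p$ is a power of two.

**Theorem 1.** *For every prime power $s$, $\theta\in(0,1]$ and $\varepsilon>0$, there is $c>0$ with the following property. If $n=s^p$ is admissible and $2\le m\le n^c$, then*

$$
\Lambda\le\min_D\Phi_{\rm SD}(D)\le(1+\varepsilon)\Lambda ,
$$

*where the minimum is over all $n\times m$ LHDs. A digital LHD satisfies the upper bound.*

**Example 1.** For constant weights,
$$
\Lambda=n^{-2}\sum_{l=1}^p(p-l+1)(s^{-l}-s^{-2l}).
$$
Let $n\to\infty$ through admissible values with $m\ge2$ and $\log m=o(\log n)$. Then

$$
\min_D\Phi_{\rm SD}(D)\sim\frac{s}{s^2-1}\,\frac{\log_s n}{n^2}.
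$$

Theorem 1 follows from a statement about $t$-values that does not involve the weights.

**Theorem 2.** *For every prime power $s$ and integer $\kappa\ge1$, there is $c>0$ with the following property. If $n=s^p$ is admissible and $2\le m\le n^c$, there is a digital LHD with factors $0,\dots,m-1$ in which, for every $t\ge1$, a pair $x\ne y$ has $t$-value at least $t$ only if*

$$
x\equiv y\pmod{s^{\kappa t}}.
$$

*In particular, the proportion of such pairs is at most $s^{-\kappa t}$.*

For comparison, two independent random bases give a $t$-value of at least $t$ with probability at least $s^{-t}/2$, for $1\le t<p$. This much already comes from the event $V_{x,1}\subseteq V_{y,p-t}$.

We next require every pair to be good. Let $m_s(p,t)$ be the largest number of factors in a digital LHD with $s^p$ runs all of whose pairs have $t$-value at most $t$.

**Theorem 3.** *Let $s=2^e$, $0\le t\le p-2$ and $c_0=1/24000$. Then*

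$$
\Big(\frac{c_0\,p}{t+1}\Big)^{e(t+1)}\le m_s(p,t)\le\Big(\frac{3p}{t+1}\Big)^{e(t+1)} .
$$

**Corollary 1.** *Let $s=2$ and $p\ge2$.*

(i) *The minimum of $\Phi_{\rm SD}$ over all LHDs, digital or not, equals $\Lambda$ if $2\le m\le c_0p$, and exceeds $\Lambda$ if $m>p+1$.*

(ii) *Let $t^*$ be the least possible value of the largest pairwise $t$-value in a digital LHD with $m$ factors. If $\log m/\log p\to\infty$ and $\log m/p\to0$, then*

$$
t^*\sim\frac{\log_2m}{\log_2(p/\log_2m)} .
$$

**Remark 1.** By Theorem 3, a binary digital design with $n^c$ factors, for fixed $c>0$, has some pair whose $t$-value is of order $\log n$. Theorem 2 shows that such pairs can be made too rare to affect the average.

## 4 Construction of the designs

### 4.1 Designs from kernels

Let $F={\rm GF}(q)$ and let $X$ be the set of $m$ factors. A *kernel* of order $N$ is a function $M:X\times X\to F^{N\times N}$ with $M(x,x)=0$. Its *rank* is the least inner dimension of a factorization $M(x,y)=R_yL_x$. It is *tight* if

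$$
M(x,y)=G_y(A_x-A_y)H_x
$$

with $G_y$ and $H_x$ invertible. Direct sums of tight kernels are tight.

A matrix of order $N$ has *lag at most $\tau$* if, for every $u\le N-\tau$, the submatrix formed by its first $u+\tau$ rows and first $u$ columns has rank $u$. Lag zero means that all leading principal minors are nonzero.

**Lemma 2.** *Let $M$ be a tight kernel of order $N$ over ${\rm GF}(s)$ that is invertible for $x\ne y$, and let $p\in\{2N,2N+1\}$. There is a digital LHD with $s^p$ runs in which the pair $x,y$ has $t$-value at most $\tau$ whenever $M(x,y)$ and $M(y,x)$ both have lag at most $\tau$.*

### 4.2 Reduction from an extension field

Here matrices are functions of a pair $x\ne y$, and *constant* means independent of the pair.

Write $A\leadsto B$ if, after multiplication on both sides by constant invertible matrices, $A$ has a leading block of lag zero whose Schur complement is $B$. Write $A\leadsto\emptyset$ if this block is the whole matrix. The relation is transitive, and $A\leadsto B$ implies $A\oplus A'\leadsto B\oplus A'$. A change of bases inside a leading block does not affect its Schur complement, so we also have the following rule.

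**(R)** If $A$ is a leading block of $M$ with Schur complement $B$, and $A\oplus A'\leadsto\emptyset$, then $M\oplus A'\leadsto B$.

Suppose $\lambda$ takes values in an extension of $F$ whose degree divides $k$. Let $[\lambda]_k$ be the $k\times k$ matrix over $F$ of multiplication by $\lambda$ on a vector space over that extension. Up to a constant change of basis, it depends neither on the extension chosen nor on replacing $\lambda$ by a Galois conjugate.

**Lemma 3.** *Let $F\subseteq F_1\subset F_2$, where $[F_2:F_1]=2$ and $[F_2:F]$ divides $k$. Let $h$ and $\lambda$ take nonzero values in $F_1$ and $F_2$, respectively, and let $\bar\lambda$ be the conjugate of $\lambda$ over $F_1$. After constant changes of bases, $[h]_k\oplus[\lambda]_{2k}$ has the successive block pivots*

$$
[h]_k,\qquad[-\lambda\bar\lambda/h]_k,\qquad[h]_k .
$$

All three pivots take values in the smaller field, and the auxiliary block $[h]_k$ is returned at the end.

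From now on, $d$ is a power of two with $q^d\ge m$. Embed $X$ in $K={\rm GF}(q^d)$ and let $z=x-y$, computed in $K$. For $d\mid k$, put

$$
W_k=\begin{pmatrix}[z^2]_k&[z]_k\\-[z]_k&0\end{pmatrix}.
$$

The Schur complement of its first block is $I_k$. The kernel $W_k$ is tight because

$$
\begin{pmatrix}z^2&z\\-z&0\end{pmatrix}
=\begin{pmatrix}1&-y\\0&-1\end{pmatrix}
\begin{pmatrix}z&0\\0&z\end{pmatrix}
\begin{pmatrix}x&1\\1&0\end{pmatrix}.
$$

If $q$ is even, then $z^2=x^2-y^2$, so $W_k$ itself has the form $A_x-A_y$.

**Lemma 4.** *Let $\lambda$ take nonzero values in $K$. If $2d\mid k$, $\beta\ge3d$ and $l\ge k/d$, then*

$$
I_\beta\oplus[\lambda]_k\oplus W_{4d}^{\oplus l}\leadsto\emptyset .
$$

### 4.3 Completing a seed

Lemma 4 needs an identity block to start from, and the identity is not a kernel. A seed supplies one.

**Definition 1.** A *seed* is a kernel $E$ of order $24d=w+\beta$, with $w$ even and $4d\le\beta\le8d$, whose blocks for this partition have the following property for all $x\ne y$.

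**(S)** If $a\in F^w$, $b\in F^\beta$ and the first $w/2$ entries of $E_{11}a+E_{12}b$ vanish, then $E_{21}a+E_{22}b=b$.

A seed need not be tight or invertible.

**Proposition 1.** *Let $E$ be a seed of rank at most $\rho$, and let $N\ge800d+18\rho$ be a multiple of $8d$. There is a tight kernel $M$ of order $N$ with the following properties for all $x\ne y$.*

(i) *$M(x,y)$ is invertible. It has lag at most $170\tau$ whenever $E_{11}(x,y)$ has lag at most $\tau$.*

(ii) *Its leading block of order $N-8d$ is invertible, with Schur complement $I_{8d}$. If $q$ is even, the matrices $G_y$ and $H_x$ can be taken of the forms $G_y'\oplus I_{8d}$ and $H_x'\oplus I_{8d}$.*

The construction uses the seed to produce identity blocks, and then uses those blocks to undo the seed in reverse order. It is essential that the constant $170$ does not depend on $\rho$.

**Remark 2.** Let $q$ be even. By (ii), deleting the last $j\le8d$ rows and columns of $M$ leaves a tight kernel that is invertible for $x\ne y$ and satisfies the same lag bounds. The same holds when $M$ is written over a subfield, for any deletion within the last block.

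### 4.4 Two seeds

The first seed gives Theorem 2, and the second gives Theorem 3.

**Proposition 2.** *Let $q=s$, $X=\{0,\dots,m-1\}$, $B\ge24$ an integer, and $r=2^B+1$. For $x\ne y$, let $j$ be the least nonnegative integer with $x\not\equiv y\pmod{s^{B4^j}}$. There is a seed of rank at most $60r^2d$ for which $E_{11}(x,y)$ has lag at most $12(4^j-1)$.*

**Proposition 3.** *Let $q$ and $\delta\ge2$ be even, let $m=q^\delta$, and let $d$ be the least power of two with $d\ge\delta$. There is a seed of rank at most $100\cdot2^\delta$ for which $E_{11}(x,y)$ has lag zero for all $x\ne y$.*

## 5 Further results

### 5.1 The centered $L_2$-discrepancy

For a point of the unit cube, consider the box between it and the nearest vertex. The squared centered $L_2$-discrepancy (Hickernell, 1998) integrates the squared local discrepancy of this box and sums over all nonempty sets of coordinates. Let $\phi(D)$ be its average over the two-factor projections of $D$. This is the criterion of Sun, Wang and Xu (2019).

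**Corollary 2.** *There are absolute constants $c,c_1,c_2>0$ such that, for $n=2^p$ and $2\le m\le n^c$, the minimum over $n\times m$ LHDs satisfies*

$$
c_1\frac{\log n}{n^2}\le\min_D\phi(D)\le c_2\frac{\log n}{n^2}.
$$

### 5.2 More factors and higher projections

Trace inequalities of the type due to Welch (1974) show where Theorem 1 must stop.

**Proposition 4.** *Let $\theta=1$ and $4\le m\le n$. Every $n\times m$ LHD satisfies*

$$
\Phi_{\rm SD}(D)\ge\frac{m^2}{72s^2n^3},\qquad
\Phi_{\rm SD,3}(D)\ge\frac{m-1}{4s^5n^2}.
$$

Thus, for fixed $s$ and constant weights, $\Phi_{\rm SD}=O(\Lambda)$ requires $m=O(\sqrt{n\log n})$. The criterion $\Phi_{\rm SD,3}$, raised by Liu and Wang (2026), behaves differently. A $(0,p,3)$-net has ${\rm SD}^2=O(n^{-2}\log^2n)$, and this order cannot be maintained on average once $m/\log^2n\to\infty$.

## 6 Discussion

For admissible run sizes and exponential weights, the two-factor projections of a Latin hypercube can be almost optimal on average even when there are polynomially many factors.

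The best exponent remains open. The proof of Theorem 2 gives $c=1/(10^4r^2\log_2s)$ with $r=2^{8160\kappa}+1$, while Proposition 4 excludes only exponents above $1/2$ in Theorem 1. It would be interesting to know whether, under constant weights, $\min\Phi_{\rm SD}=O(\Lambda)$ holds for $m\le n^c$ for every $c<1/2$.

We have not treated odd $s$ with general $p$. We also do not know whether nondigital binary designs can exceed the upper bound of Theorem 3 when $t\ge1$.

## Appendix: Proofs

### A.1 Proofs of Lemmas 1–4

*Proof of Lemma 1.* The inner sum in (1) equals $\sum_\gamma n_\gamma^2/n^2-s^{-u-v}$. It is nonnegative and at least $s^{-p}-s^{-u-v}$. This gives the lower bound, with equality exactly when all grids with $u+v\le p$ are balanced.

For $t$-value $t$, the terms with $u+v\le p-t$ vanish. In the other terms $n_\gamma\le s^t$, so the inner sum is at most $s^{t-p}$. Hence
$$
{\rm SD}^2\le2(p+1)(\theta/s)^{p-t+1}s^{t-p}.
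$$
The terms with $u+v=p+1$ give $\Lambda\ge\frac p2(\theta/s)^{p+1}s^{-p}$, and the upper bound follows. ∎

*Proof of Lemma 2.* Put
$$
L_x=\begin{pmatrix}I\\A_x\end{pmatrix}H_x,\qquad R_y=G_y\begin{pmatrix}-A_y&I\end{pmatrix}.
$$
If $p$ is odd, append a zero row to $L_x$ and a zero column to $R_y$. Both matrices have rank $N$, and $R_yL_x=M(x,y)$.

For $u\le N$, let $V_{x,u}$ be the span of the first $u$ columns of $L_x$. Let $V_{x,p-u}$ be the null space of the first $u$ rows of $R_x$. Since $R_xL_x=0$, these form a consistent nested chain, and we choose a basis adapted to it.

Suppose $u+v\le p-\tau$. By symmetry assume $u\le v$, so that $u\le N$. Put $u'=\min(u+\tau,N)$. Then $V_{y,v}\subseteq V_{y,p-u'}$. By the lag bound or by invertibility, the first $u'$ rows and first $u$ columns of $M(x,y)$ have rank $u$. Hence $V_{x,u}\cap V_{y,p-u'}=\{0\}$. ∎

*Proof of Lemma 3.* First change $[\lambda]_{2k}$ into $[\lambda]_k\oplus[\bar\lambda]_k$. Now consider
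$$
\begin{pmatrix}h&\bar\lambda&h\\ \lambda&0&0\\ h&0&h\end{pmatrix}.
$$
Subtracting the third row from the first, and then the third column from the first, gives a permuted form of ${\rm diag}(h,\lambda,\bar\lambda)$. The leading minors of the displayed matrix are $h$, $-\lambda\bar\lambda$ and $-\lambda\bar\lambda h$. Its pivots are therefore as stated. ∎

*Proof of Lemma 4.* We claim that
$$
I_{2k'}\oplus[\lambda]_{2k'}\leadsto I_{k'}\tag{3}
$$
whenever $\lambda$ takes nonzero values in ${\rm GF}(q^{2^j})$ and $2^j\mid k'$. This is clear for $j=0$.

For $j\ge1$, apply Lemma 3 to $I_{k'}\oplus[\lambda]_{2k'}$ and eliminate the first pivot $I_{k'}$. The next pivot is $[\lambda']_{k'}$, with $\lambda'$ in ${\rm GF}(q^{2^{j-1}})$, and its Schur complement is $I_{k'}$. By induction, the unused copy of $I_{k'}$ gives $I_{k'}\oplus[\lambda']_{k'}\leadsto\emptyset$. Rule (R) proves (3).

Two applications of (3) give
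$$
I_{3d}\oplus[z^2]_{4d}\leadsto I_{2d}\oplus[z^2]_{2d}\leadsto\emptyset .
$$
By (R), $I_{3d}\oplus W_{4d}\leadsto I_{4d}$. Each copy of $W_{4d}$ thus enlarges the identity block by $d$, so $I_\beta\oplus W_{4d}^{\oplus l}\leadsto I_{\beta+ld}$. Since $\beta+ld\ge k$, a final application of (3) removes $[\lambda]_k$. ∎

### A.2 Proof of Proposition 1

**The linear map.** Increase $\rho$ by less than $4d$ so that $4d\mid\rho$. Write $E=R_yL_x$ with inner dimension $\rho$. Let $P_x$ be a projection of $F^\rho$ onto the column space of $L_x$. Since $R_yL_y=0$, we have $R_yP_y=0$, and hence
$$
R_y(P_x-P_y)L_x=E .
$$

Take unknowns $\xi_i,\eta_i\in F^{24d}$ for $i=0,1,2$, and $g_1,g_2\in F^\rho$. On these, $z$ acts as $[z]$. Define the outputs

$$
\begin{aligned}
&O_1=z(g_1+L_x\eta_1), &&O_2=(P_x-P_y)(g_1+L_x\eta_1)+zg_2,\\
&Y_i=z^2\xi_i+z\eta_i\quad(i=0,1,2), &&Z_0=-z\xi_0,\quad Z_1=-z\xi_1,\quad Z_2=-z\xi_2+R_yO_2 .
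\end{aligned}
$$

We use two facts repeatedly:

$$
Y_i=0\ \Rightarrow\ -z\xi_i=\eta_i,\qquad\qquad g_1=g_2=0\ \Rightarrow\ Z_2=E\eta_1-z\xi_2 .\tag{4}
$$

Split $\eta_1=(a,b)$, $\eta_2=(a',b')$ and $Z_i=(Z_i^a,Z_i^b)$, $i=1,2$, into parts of lengths $w$ and $\beta$. Split $\eta_0=(\zeta_1,\dots,\zeta_5)$ and $Z_0=(Z_0^1,\dots,Z_0^5)$ into parts of lengths $4d,4d,4d,4d,8d$. Group everything except $a,a',Z_1^a,Z_2^a$ into seven tasks.

| Task | Unknowns | Outputs | Model matrix | Extra copies of $W_{4d}$ |
|---|---|---|---|---|
| 1 | $b,\ \xi_0$ | $Z_2^b,\ Y_0$ | $I_\beta\oplus[z^2]_{24d}$ | $24$ |
| 2 | $\zeta_1,\ \xi_2$ | $Z_0^1,\ Y_2$ | $I_{4d}\oplus[z^2]_{24d}$ | $24$ |
| 3 | $\zeta_2,\ \xi_1$ | $Z_0^2,\ Y_1$ | $I_{4d}\oplus[z^2]_{24d}$ | $24$ |
| 4 | $b'$ | $Z_1^b$ | none | none |
| 5 | $\zeta_3,\ g_1$ | $Z_0^3,\ O_1$ | $I_{4d}\oplus[z]_\rho$ | $\rho/d$ |
| 6 | $\zeta_4,\ g_2$ | $Z_0^4,\ O_2$ | $I_{4d}\oplus[z]_\rho$ | at least $\rho/d$ |
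| 7 | $\zeta_5$ | $Z_0^5$ | none | none |

The extra copies are direct summands with their own unknowns and outputs, which belong to the task. In each task with a model, choose constant coordinates in which the model together with its extra copies has lag zero. Lemma 4 allows this. Tasks 4 and 7 keep their natural coordinates.

With the fewest extra copies, the total order is $720d+18\rho$, a multiple of $8d$ that is at most $N$. Add copies to Task 6 until the order is $N$.

**The ordering.** A *step* consists of one unknown and one output. Call $(a_i,(Z_2^a)_i)$ forward step $i$, and $(a'_i,(Z_1^a)_i)$ backward step $i$. Order the steps in four stages:

1. Forward steps $1,\dots,w/2$.
2. Tasks 1–4 in order, with forward steps $w/2+1,\dots,w$ inserted in order. At most $84$ task steps are consecutive, and the stage ends with forward step $w$.
3. Backward steps $w,\dots,1$.
4. Tasks 5–7 in order.

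Stage 2 can be arranged because Tasks 1–4 have at most $672d$ steps and $w/2\ge8d$. Let $M$ be the matrix of the linear map in this order.

**Tightness.** Start with the direct sum of three copies of $W_{24d}$, the extra copies of $W_{4d}$, and
$$
\begin{pmatrix}[z]_\rho&0\\P_x-P_y&[z]_\rho\end{pmatrix}.
$$
This kernel is tight. We obtain $M$ from it by replacing $g_1$ with $g_1+L_x\eta_1$, adding $R_yO_2$ to $Z_2$, and making constant changes of coordinates. So $M$ is tight.

If $q$ is even, the direct sum has the form $A_x-A_y$. Apart from reordering, none of the changes involves $\zeta_5$ or $Z_0^5$. This proves the last assertion of (ii).

**The lag.** Fix $x\ne y$, and suppose $E_{11}(x,y)$ has lag at most $\tau$. Consider an unknown vector supported on the first $u$ steps whose first $u$ outputs vanish. Say that a task has *begun*, or is *complete*, if some, or all, of its steps are among the first $u$.

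The choice of coordinates gives the following principle.

**(P)** If the outputs of a task equal those obtained by applying its model to its unknowns, then all unknowns of that task vanish.

The extra unknowns of a complete task also vanish, since $W_{4d}$ is invertible.

*Case A: step $u$ lies in stages 1–3.* Assume in addition that the first $u+170\tau$ outputs vanish. All unknowns of Tasks 5–7 are zero, so $Z_2=E\eta_1-z\xi_2$. Let $i$ and $j$ count the forward and backward steps among the first $u$ steps. We first show that

$$
b=0,\quad\text{and the first }w-j\text{ entries of }z\xi_2\text{ vanish}.\tag{5}
$$

- *(A1) Task 2 has not begun.* Then $\xi_1=\xi_2=\eta_0=\eta_2=0$. If Task 1 has begun, stage 1 is complete and (S) gives $Z_2^b=b$. Also $Y_0=z^2\xi_0$. By (P), the unknowns of Task 1 vanish. If Task 1 has not begun, they vanish trivially.

- *(A2) Task 2 has begun but Task 4 has not.* Then $Y_0=0$ and $Z_2^b=0$, so $Z_0=\eta_0$ by (4). Since $\eta_2=0$, (P) applies to Task 2 and gives $\zeta_1=0$ and $\xi_2=0$. Now (S) gives $b=Z_2^b=0$.

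- *(A3) Task 4 has begun.* Then $Y_0=Y_1=Y_2=0$ and $Z_2^b=0$. By (4), $Z_0=\eta_0$, $Z_1=\eta_1$ and $Z_2=E\eta_1+\eta_2$. The second part of (5) holds because $-z\xi_2=(a',b')$ and $a'$ is supported on its last $j$ entries. If $j>0$, Task 4 is complete and $b=Z_1^b=0$. If $j=0$, then $a'=0$ and (S) gives $b+b'=Z_2^b=0$. Here $b=Z_1^b$ vanishes on the coordinates that Task 4 has reached, and $b'$ vanishes on the others. Again $b=0$.

Next we show that $a=0$. Let $i'$ and $j'$ count the forward and backward steps among the first $u+170\tau$ steps. If $j'>0$, then $Y_1=0$ and so $Z_1^a=a$. Thus $a$ is supported on its first $\min(i,w-j')$ entries. By (5), the first $\min(i',w-j)$ entries of $E_{11}a$ vanish.

If $j'=w$, then $a=0$. Otherwise the $170\tau$ additional steps all lie in stages 1–3. Any $85$ consecutive steps there include a forward or backward step, so
$$
(i'-i)+(j'-j)\ge2\tau .
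$$
Note that $j>0$ forces $i=w$, and $j'>0$ forces $i'=w$. Consequently,

$$
\min(i',w-j)-\min(i,w-j')=
\begin{cases}
i'-i,&j=j'=0,\\
\max(i'-i,\;j'),&j=0<j',\\
j'-j,&j>0 .
\end{cases}
$$

Each value is at least $\tau$. The lag bound for $E_{11}$ gives $a=0$, and hence $\eta_1=0$.

In (A1), all unknowns are now zero. In (A2), we have $Y_1=z^2\xi_1$, so (P) applies to Task 3. Then $\eta_0=0$, and $Y_0=0$ gives $\xi_0=0$.

In (A3), the equations $Z_0^1=Z_0^2=0$ give $\eta_0=0$. Moreover $\eta_2=Z_2$, so $b'=0$. We have $a'=0$ trivially if $j=0$, and $a'=Z_2^a=0$ if $j>0$. Finally, $Y_0=Y_1=Y_2=0$ gives $\xi_0=\xi_1=\xi_2=0$.

*Case B: step $u$ lies in stage 4.* Here the first $u$ outputs suffice. They include $Y_0,Y_1,Y_2,Z_1,Z_2,Z_0^1$ and $Z_0^2$. Hence $\xi_1=\eta_1=0$, $Z_0=\eta_0$ and $\zeta_1=\zeta_2=0$.

Now $O_1=zg_1$, so (P) applies to Task 5. Then $O_2=zg_2$, so (P) applies to Task 6. Since $Z_0^5=\zeta_5$, we also get $\zeta_5=0$. Thus $\eta_0=0$ and $\xi_0=0$. Finally $O_2=0$, so $Z_2=Y_2=0$ gives $\xi_2=\eta_2=0$.

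The two cases prove the lag bound. Case B, with $u=N$ and $u=N-8d$, proves both invertibility statements. If the first $N-8d$ outputs of any vector vanish, then $Y_0=0$ and so $Z_0^5=\zeta_5$. Hence the Schur complement in (ii) is $I_{8d}$. ∎

### A.3 Proofs of Propositions 2 and 3

We use two facts about ranks. First, for a field extension of degree $B$, the matrix of norms ${\rm Nm}(x-y)$ has rank at most $2^B$ over the base field. To see this, expand the product of the $B$ conjugates, and recall that rank is unchanged by field extension. Second, if a scalar kernel $h$ has rank $r$ over its field of values, then $[h]_k$ has rank at most $rk$.

*Proof of Proposition 2.* For $i\ge0$, let $F_i={\rm GF}(s^{4^i})$. Identify the residues modulo $s^{B4^i}$ with the elements of the degree-$B$ extension of $F_i$, and let $x_i$ correspond to $x$. Write
$$
{\rm Nm}(x_i-y_i)=\langle f_i(x),g_i(y)\rangle ,
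$$
where $f_i(x),g_i(x)\in F_i^{2^B}$ depend only on $x_i$.

Present $F_i$ as a quotient of $F[T]$, and regard the entries of $f_i$ and $g_i$ as polynomials of degree less than $4^i$. Choose $J$ with $s^{B4^J}\ge m$ and put $\pi_i=2\cdot4^i-2$. Define, in $F[T]$,

$$
\alpha(x,y)=\sum_{i,l=0}^J T^{\pi_i+\pi_l}\,\big\langle f_i(x)-f_i(y),\,g_l(y)\big\rangle .
$$

Then $\alpha(x,x)=0$. Moreover, $\alpha$ is a sum of $r=2^B+1$ products of a polynomial depending on $x$ and one depending on $y$.

Let $x\ne y$, with $j$ as in the statement. The terms with $i<j$ vanish. The term $i=l=j$ is nonzero, because its inner product reduces to ${\rm Nm}(x_j-y_j)\ne0$ in $F_j$. Its exponents lie between $4\cdot4^j-4$ and $6\cdot4^j-6$.

No other term has an exponent in this range. A term with $i=j>l$ has degree at most $3\cdot4^j+3\cdot4^{j-1}-6$, which is below the range. A term with $i>j$ or $l>j$ is divisible by $T^{8\cdot4^j-2}$.

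Therefore $\alpha\ne0$, and its order of vanishing $\mu$ at $T=0$ satisfies
$$
\mu\le6(4^j-1).
$$
If $j\ge1$, then $s^{B4^{j-1}}$ divides the integer $x-y$, so $B4^{j-1}<d$. As $B\ge24$, we have $\mu\le d$ in all cases.

Take $w=20d$ and $\beta=4d$. Regard $a$ and $b$ as polynomials of degrees less than $w$ and $\beta$, with coefficients listed in increasing degree. Set

$$
E(a,b)=\big(\alpha^2a-\alpha b\bmod T^w,\ \ \alpha a\bmod T^\beta\big).
$$

This is a kernel of rank at most $(r^2+2r)w\le60r^2d$. If $\alpha(\alpha a-b)\equiv0\pmod{T^{10d}}$, then $\alpha a\equiv b\pmod{T^{9d}}$, which gives (S). If $\deg a<u$ and $\alpha^2a\equiv0\pmod{T^{u+2\mu}}$, then $a=0$. So $E_{11}$ has lag at most $2\mu$. ∎

*Proof of Proposition 3.* Identify $X$ with ${\rm GF}(q^\delta)$. Let $h_0$ and $h_1$ be the norms of $x-y$ from this field to ${\rm GF}(q)$ and to ${\rm GF}(q^2)$. Both vanish exactly when $x=y$. Their ranks are at most $2^\delta$ and $2^{\delta/2}$. Since squaring is additive, $h_1^2$ also has rank at most $2^{\delta/2}$. Put

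$$
E'=[h_0]_2\oplus\begin{pmatrix}[h_1^2]_{8d}&[h_1]_{8d}\\ [h_1]_{8d}&0\end{pmatrix}.
$$

As $d\le2\delta\le2\cdot2^{\delta/2}$, its rank is at most $2\cdot2^\delta+24d\,2^{\delta/2}\le50\cdot2^\delta$.

Lemma 3 with $k=2$ gives $[h_0]_2\oplus[h_1^2]_4\leadsto[h_0]_2$, because the first two pivots are nonzero scalar matrices over $F$. Repeating this $2d$ times gives $[h_0]_2\oplus[h_1^2]_{8d}\leadsto\emptyset$. Thus, in suitable constant bases, $E'$ has a leading block $Q$ of order $8d+2$ and lag zero, with Schur complement $I_{8d}$.

Insert a second copy of $Q$, as a direct summand, immediately after the first. Then delete the last four rows and columns. The resulting kernel $E$ has $w=16d+4$, $\beta=8d-4$ and $E_{11}=Q\oplus Q$. The Schur complement identity gives (S), and the rank has at most doubled. ∎

### A.4 Proofs of the results in Section 3

*Proof of Theorem 2.* Take $B=8160\kappa$, $r=2^B+1$ and $c=1/(10^4r^2\log_2s)$. Let $d$ be the least power of two with $s^d\ge m$. Then $d\le2\log_2m$, so $m\le n^c$ implies $p\ge5000r^2d$.

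Let $N$ be the least multiple of $8d$ with $N\ge\lfloor p/2\rfloor$. Since $N\ge800d+1080r^2d$, Proposition 1 applies to the seed of Proposition 2. If $s$ is odd, then $p$ is a power of two and $N=p/2$. If $s$ is even, reduce the order to $\lfloor p/2\rfloor$ by Remark 2.

The index $j$ is symmetric in $x$ and $y$. By Lemma 2, the pair has $t$-value at most $2040(4^j-1)$. If this $t$-value is at least $t\ge1$, then $j\ge1$ and $\kappa t\le B4^{j-1}$. By the definition of $j$, we get $x\equiv y\pmod{s^{\kappa t}}$. Each $x$ has at most $(m-1)s^{-\kappa t}$ such partners $y\ne x$. ∎

*Proof of Theorem 1.* The lower bound is in Lemma 1. For the design of Theorem 2, the same lemma gives
$$
\Phi_{\rm SD}\le\Lambda\Big\{1+8\sum_{t\ge1}\big(s^{2-\kappa}/\theta\big)^t\Big\}.
$$
Choose $\kappa$ large enough that the expression in braces is at most $1+\varepsilon$. ∎

*Proof of Theorem 3.* For the upper bound, put $k=e(t+1)$ and view ${\rm GF}(s)^p$ as ${\rm GF}(2)^{ep}$. The subspace $V_{y,p-t-1}$ has codimension $k$, so its indicator is a multilinear polynomial of degree at most $k$ over ${\rm GF}(2)$. This indicator equals $1$ at $v_{y,1}$ and $0$ at $v_{x,1}$ for all $x\ne y$. The $m$ indicators are therefore linearly independent, and
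$$
m\le\sum_{i\le k}\binom{ep}{i}\le\Big(\frac{3ep}{k}\Big)^k .
$$

For the lower bound, we may assume $c_0p/(t+1)\ge1$. Let $\delta\ge2$ be the largest even integer with $2^\delta\le p/\{6000(t+1)\}$. Then $2^\delta>c_0p/(t+1)$.

Put $q=s^{t+1}$ and take the seed of Proposition 3. Let $N$ be the least multiple of $8d$ with $(t+1)N\ge\lfloor p/2\rfloor$. Then $N\ge2600\cdot2^\delta\ge800d+18\cdot100\cdot2^\delta$. Proposition 1 gives a tight kernel of order $N$ and lag zero over ${\rm GF}(q)$.

Written over ${\rm GF}(s)$, this kernel has lag at most $t$: round the number of columns up to a multiple of $t+1$. Reduce its order to $\lfloor p/2\rfloor$ by Remark 2 and apply Lemma 2. The resulting design has $q^\delta=(2^\delta)^{e(t+1)}$ factors. ∎

*Proof of Corollary 1.* (i) By Lemma 1, $\Phi_{\rm SD}=\Lambda$ exactly when every pair has $t$-value zero. Theorem 3 gives such a design for $m\le c_0p$.

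Conversely, take any such LHD and record the leading digits of each run as a vector in ${\rm GF}(2)^m$. Two runs that share their first $p-1$ digits in factor $x$ have the same leading digit in $x$. They have different leading digits in every other factor, because the $2^{p-1}\times2$ grids are balanced. So the set of recorded vectors is invariant under adding $\mathbf 1+\mathbf e_x$, for each $x$. These vectors span a space of dimension at least $m-1$. Hence $2^{m-1}\le2^p$.

(ii) Put $L=\log_2m$ and $t_0=L/\log_2(p/L)$. The assumptions give $t_0\to\infty$ and $t_0=o(p)$. If $t+1\sim\sigma t_0$ for a fixed $\sigma>0$, the base-two logarithms of both bounds in Theorem 3 are $(\sigma+o(1))L$. Since $m_2(p,t)$ is nondecreasing in $t$, it follows that $t^*\sim t_0$. ∎

### A.5 Proofs of the results in Section 5

*Proof of Corollary 2.* Take the digital design of Theorem 1 with $s=2$ and $\theta=\varepsilon=1$. Add an independent uniform digit vector, modulo two, to each column. The result is still an LHD. We use the usual Walsh expansion for such shifts (Dick and Pillichshammer, 2010).

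Fix factors $x,y$ and a rectangle. The expected proportion of runs in the rectangle is within $2/n$ of its area. A Walsh function whose last active digit is the $u$th sums to zero on every dyadic interval of length $2^{1-u}$. So its coefficient in the discretized indicator of an interval is at most $4\cdot2^{-u}$ in absolute value.

The pairs of Walsh functions that contribute to the variance correspond to the nonzero vectors of ${\rm GF}(2)^p$. The last active digits of such a pair are the least $u$ and $v$ for which the vector lies in $V_{x,u}\cap V_{y,v}$. By orthogonality and (2), the variance of the proportion is at most
$$
256\sum_{u,v}4^{-u-v}\big(|V_{x,u}\cap V_{y,v}|-1\big)=256\,{\rm SD}^2 .
$$
The squared centered discrepancy of a pair is a sum of three averages over rectangles. Hence the expectation of $\phi$ is at most $3(512\Lambda+4n^{-2})$. This proves the upper bound.

The lower bound is the argument of Roth (1954), applied on $[0,\frac12]^2$, where the boxes are anchored at the origin. There are $p+2$ shapes of dyadic rectangles of area $1/(8n)$ in this square. For each shape, at least $n$ of the $2n$ rectangles have no run in their interior. For such a rectangle $R$, the inner product of the local discrepancy with the $\pm1$-valued Haar function of $R$ has absolute value $|R|^2/16$. Bessel's inequality gives $\phi\ge2^{-17}(p+2)n^{-2}$. ∎

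*Proof of Proposition 4.* Let $u$ be least with $R:=m(s^u-1)\ge2n$. Then $1\le u\le p$ and $s^u\le3sn/m$. Let $\Pi_x$ be the orthogonal projection of $\mathbb R^n$ onto the mean-zero functions of the first $u$ digits of factor $x$. The $(u,u)$ term of (1) for the pair $x,y$ equals $s^{-4u}\operatorname{tr}(\Pi_x\Pi_y)$.

The matrix $\sum_x\Pi_x$ has trace $R$ and order $n$, so
$$
\sum_{x\ne y}\operatorname{tr}(\Pi_x\Pi_y)\ge\frac{R^2}{n}-R\ge\frac{R^2}{2n}.
$$
Thus $\Phi_{\rm SD}\ge s^{-2u}/(8n)\ge m^2/(72s^2n^3)$.

For the second bound, let $L=s^{p-v}$ be the largest power of $s$ not exceeding $(m-1)/2$. Fix a factor $x$ and one of its $s^v$ strata, which contains $L$ runs. For each $y\ne x$, form $f_y\in\mathbb C^L$ by replacing the leading digit $\ell$ of factor $y$ with $\exp(2\pi\mathrm i\ell/s)$. The Gram matrix of these vectors has trace $(m-1)L$ and rank at most $L$. Therefore
$$
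\sum_{y\ne y'}|\langle f_y,f_{y'}\rangle|^2\ge(m-1)^2L-(m-1)L^2\ge\tfrac12(m-1)^2L .
$$

By the Cauchy–Schwarz inequality,
$$
|\langle f_y,f_{y'}\rangle|^2\le s^2\sum_\gamma(n_\gamma-L/s^2)^2,
$$
where $\gamma$ runs over the $s^2$ cells of the $(v,1,1)$ grid that lie in the stratum. Sum over the strata and average over $x,y,y'$. The $(v,1,1)$ term of (1) then has average at least $L/(2s^4n^2)$. Since $L>(m-1)/(2s)$, the result follows. ∎
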